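\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}

\title{Optimal Meshes for Robust Optimization\\with Call-Price Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Model-free price bounds under finitely many call quotes can be computed by a linear program on a mesh of price levels. We ask where the mesh points should go. For Lipschitz semiconvex pay-offs with $n$ monitoring dates and a bounded price range, we determine the worst-case error of every mesh, up to factors depending only on $n$, the spot and the strikes. Equal spacing, with $N$ cells between consecutive strikes, has error of exact order $N^{-1-1/n}$. Chebyshev nodes between consecutive strikes have error of order $\min\{n/N,\,n^2/N^2\}$, and for $n\geq2$ no mesh improves on this by more than a factor independent of $n$ and $N$. The upper bounds come from a change of measure which moves a martingale onto the mesh without changing any quoted price. They apply to forward-starting options, cliquets and gamma swaps, uniformly over all feasible quotes.
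\end{abstract}

\noindent\textbf{Key words.} Robust optimization, model-free bounds, concave envelopes, graded meshes, Chebyshev nodes.

\medskip
\noindent\textbf{AMS subject classifications.} 91G60, 90C05, 60G42.

\section{Introduction}

This paper determines how to place the mesh in the linear program which Miller \cite{Miller} proposed for model-free price bounds. The computations in \cite{Miller} divide the interval between two consecutive strikes into equal cells, and the convergence of the scheme is left open. We show that equal cells lose a power of the mesh size, and we identify a placement of optimal order.

We work on a bounded price range, rescaled to $C=[0,1]$. Fix a spot $x_0$ and a finite set of strikes $S\subset C$ containing $0$, $1$ and $x_0$. Let $\mathcal Q$ be the set of laws of $C$-valued martingales $(X_0,\dots,X_n)$ with $X_0=x_0$. The quantity to be computed is
\begin{equation}\label{eq:primal}
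\begin{array}{rcl}
\overline p:=&\sup\limits_{\QQ\in\mathcal Q}&\E^\QQ\left[F(X_1,\dots,X_n)\right]\\
&\text{s.t.}&\mathrm{Bid}_{k,K}\leq\E^\QQ\left[(X_k-K)^+\right]\leq\mathrm{Ask}_{k,K}\quad\text{for }1\leq k\leq n,\ K\in S.
\end{array}
\end{equation}
An unquoted call is given the spread $[0,1]$. The quotes are \emph{feasible} if some $\QQ\in\mathcal Q$ satisfies them. We never assume strict feasibility.

A \emph{mesh} is a finite set $\Lambda$ with $S\subset\Lambda\subset C$. Write $F=\sum_k f_k(y_k,\dots,y_{k-d})$, with $y_i=x_0$ for $i\leq0$; this is always possible with $d=n-1$. Let $g_k$ be the vector with entries $(y_k-K)^+-\mathrm{Bid}_{k,K}$ and $\mathrm{Ask}_{k,K}-(y_k-K)^+$ for $K\in S$. With $\phi_{n+1}=0$, the linear program of \cite{Miller} reads
\begin{equation}\label{eq:LP}
\begin{array}{rcl}
\overline d_\Lambda:=&\inf\limits_{\lambda\geq0,\ \phi}&\phi_1(x_0,\dots,x_0)\\
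&\text{s.t.}&\phi_k(y_k,\dots,y_{k-d})\geq f_k+\lambda_k\cdot g_k+\phi_{k+1}(y_k,y_k,\dots,y_{k-d+1})\ \text{ on }\Lambda^{d+1},\\
&&\phi_k\text{ is concave on }\Lambda\text{ in its first entry},\qquad 1\leq k\leq n.
\end{array}
\end{equation}

Call $F$ \emph{$(L,M)$-regular} if it is $L$-Lipschitz in each variable and $F(y)+\frac M2|y|^2$ is convex on $C^n$. All convex Lipschitz pay-offs and all $C^2$ pay-offs are regular for some constants. The \emph{worst-case error} of a mesh is
\[
\mathcal E_n(\Lambda):=\sup\left\{\overline p-\overline d_\Lambda:\ F\text{ is }(1,1)\text{-regular and the quotes are feasible}\right\}.
\]

A \emph{gap} is an interval between consecutive strikes, and a \emph{cell} is an interval between consecutive mesh points. Let $\underline\ell$ and $\overline\ell$ be the smallest and largest gap lengths. For a cell $I$, let $\ell_I$ be the length of the gap containing it, and let $\rho_I$ be the distance from its midpoint to $S$. Put
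\[
\omega_n(\Lambda):=\max_I\ \frac{|I|^2}{\rho_I}\left(\frac{\rho_I}{\ell_I}\right)^{1/n},\qquad w_0:=\min\{x_0,1-x_0\}.
\]
For lower bounds on the error, and only for those, we assume that there are strikes on both sides of the spot:
\begin{equation}\tag{H}
S\cap(0,x_0)\neq\emptyset\quad\text{and}\quad S\cap(x_0,1)\neq\emptyset.
\end{equation}

Our first result gives the error of an arbitrary mesh.

\begin{thm}\label{thm:any}
For every mesh, all feasible quotes and every $(L,M)$-regular pay-off,
\[
0\leq\overline p-\overline d_\Lambda\leq n(n+1)(4L+M)\,\omega_n(\Lambda).
\]
Under \textup{(H)},
\[
\frac{w_0\,\underline\ell}{288\,n}\,\omega_n(\Lambda)\leq\mathcal E_n(\Lambda)\leq5n(n+1)\,\omega_n(\Lambda).
\]
\end{thm}

If each gap is cut into $N$ equal cells, then $\omega_n=2^{1-1/n}\,\overline\ell\,N^{-1-1/n}$. Equal spacing is therefore second order for one date, has order $3/2$ for two dates, and approaches first order as dates are added. The loss occurs next to the strikes. It disappears on the \emph{Chebyshev mesh} $\Lambda_N$, which consists of the points
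\[
a+(b-a)\sin^2\frac{i\pi}{2N},\qquad i=0,\dots,N,
\]
in each gap $[a,b]$. This mesh has the same number of points, so \eqref{eq:LP} has the same size.

\begin{thm}\label{thm:cheb}
\textup{(a)} Let $F=F_0-\sum_{k=1}^n\kappa_k|y_k-y_{k-1}|$, where $F_0$ is $(L,M)$-regular and $0\leq\kappa_k\leq\kappa$. For all feasible quotes,
\[
0\leq\overline p-\overline d_{\Lambda_N}\leq n(n+1)\left(L+3\kappa+\frac M4\right)\overline\ell\,\sin^2\frac\pi{2N}.
\]
Moreover, $\mathcal E_n(\Lambda_N)\leq7\,\overline\ell\,\min\{n/N,\,n^2/N^2\}$.

\textup{(b)} Assume \textup{(H)} and $n\geq2$. There is an absolute constant $c>0$ such that every mesh with at most $N$ cells in each gap satisfies
\[
\mathcal E_n(\Lambda)\geq c\,w_0\,\overline\ell\,\min\left\{\frac nN,\frac{n^2}{N^2}\right\}.
\]
This remains true if $\mathcal E_n$ is defined using convex pay-offs only.
\end{thm}

Thus the Chebyshev mesh is optimal up to a constant, simultaneously in the number of dates and the number of points. In the worst case, second-order convergence begins only when each gap has more cells than there are monitoring dates.

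Several authors have studied related approximations. Bayraktar, Huang and Zhou \cite{BHZ} discretize the path space on equally spaced grids and obtain a rate under a non-redundancy assumption on the traded options. With two given marginals of bounded support, Guo and Ob\l\'oj \cite[Theorem 2.5]{GO} relax the martingale constraint and obtain a rate which is linear in the discretization error of the marginals. Jourdain and Pag\`es \cite{JP} approximate two-date martingale couplings at the rate of the quantization error. Closest to our setting, B\"auerle and Schmithals \cite[Theorem 4.9]{BS} show that the mesh $\Lambda=S$ is exact for directionally convex pay-offs on two dates. They split an atom between neighboring points and use supermodularity to show that nothing is lost. The forward-starting call is not supermodular, and our task is to measure and minimize what such a split loses, over any number of dates. We know of no earlier result which identifies the optimal mesh or the exponent $1+1/n$.

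\section{Three Concrete Examples}

We now apply the theorems to two contracts from \cite{Miller}, and to the cliquet, which explains the exponent in Theorem~\ref{thm:any}. Lower price bounds are obtained by replacing $F$ with $-F$.

\subsection{Forward-Starting Call Option}

The pay-off $F=(y_2-y_1)^+$ is $(1,0)$-regular. On $\Lambda_N$, its upper price bound is therefore computed with error at most $6\,\overline\ell\sin^2(\pi/2N)$. The pay-off for the lower price bound,
\[
-F=-\tfrac12(y_2-y_1)-\tfrac12|y_2-y_1|,
\]
is not semiconvex. It is covered by Theorem~\ref{thm:cheb}(a) with $L=\kappa=\frac12$, so its error is at most $12\,\overline\ell\sin^2(\pi/2N)$.

\subsection{Cliquet}

Let $F=\sum_{k=2}^n(y_k-y_{k-1})^+$. Both of its price bounds are computed on $\Lambda_N$ with error $O(n^2/N^2)$, for the same reasons. Equal spacing does not achieve this.

\begin{prop}\label{prop:cliquet}
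Assume \textup{(H)}, $n\geq2$ and $2N\geq n^{n-1}$. Let $\Lambda$ have $N$ equal cells in each gap. There are feasible quotes for which the cliquet satisfies
\[
\overline p-\overline d_\Lambda\geq\tfrac14\,w_0\,\overline\ell\,(2N)^{-1-1/(n-1)}.
\]
\end{prop}

The mechanism is as follows. Quotes can prevent the price from crossing a strike. Starting at a small relative distance $x$ from that strike, a good model for the cliquet either falls onto the strike or multiplies its distance by $x^{-1/(n-1)}$ at each date. Its value contains the term $-(n-1)x^{1+1/(n-1)}$. For $n\geq3$ this term has unbounded second derivative at $0$, and equal cells resolve it poorly.

\subsection{Discretely-Monitored Gamma Swap}

The gamma swap of \cite{Miller} pays $\sum_k(y_k\wedge y_{k-1})\log^2(y_k/y_{k-1})$. Suppose that, before rescaling, prices lie in a compact subinterval of $(0,\infty)$. Each summand is then $C^2$, including across the diagonal, and each variable occurs in at most two summands. Hence $F$ and $-F$ are regular with constants independent of $n$. Both price bounds are computed on $\Lambda_N$ with error $O(n^2/N^2)$, uniformly in the quotes.

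\section{Proof of Main Results}

The proof has three parts.
\begin{enumerate}
\item The program \eqref{eq:LP} is problem \eqref{eq:primal} restricted to martingales on the mesh.
\item An atom inside a cell can be moved to the endpoints of that cell by reweighting its future. The call prices do not change, and the pay-off suffers only a second-order loss.
\item Suitable quotes confine the price to one gap, where explicit pay-offs show that these losses are unavoidable.
\end{enumerate}

\subsection{Martingales on the Mesh}

Let $\mathcal Q_\Lambda\subset\mathcal Q$ be the set of laws of $\Lambda$-valued martingales. Two laws have \emph{the same call prices} if they agree on $(X_k-K)^+$ for all $k$ and all $K\in S$. The two lemmas of this subsection use standard arguments.

\begin{lem}\label{lem:first}
For each $\QQ\in\mathcal Q$ there is $\QQ'\in\mathcal Q_\Lambda$ with the same call prices such that
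\[
\left|\E^{\QQ'}[F]-\E^\QQ[F]\right|\leq\tfrac12\,nL\max_I|I|
\]
whenever $F$ is $L$-Lipschitz in each variable.
\end{lem}

\begin{proof}
By the Skorokhod embedding for martingales \cite[Theorem A.1]{HH}, we may write $X_k=B_{\tau_k}$, where $B$ is a Brownian motion started at $x_0$ and $0=\tau_0\leq\dots\leq\tau_n$ are integrable stopping times. Put $\sigma_k=\inf\{t\geq\tau_k:B_t\in\Lambda\}$. These times are nondecreasing and $B$ stays in $C$ until $\sigma_n$, so $Y_k=B_{\sigma_k}$ is a $\Lambda$-valued martingale.

Given $X_k$, the variable $Y_k$ has mean $X_k$ and takes its values at the endpoints of a cell $I$ containing $X_k$. Calls are affine on $I$, so their prices are unchanged. Also $\E[\,|Y_k-X_k|\mid X_k]\leq|I|/2$.
\end{proof}

\begin{lem}\label{lem:LP}
For feasible quotes, $\overline d_\Lambda$ is the maximum of $\E^\QQ[F]$ over those $\QQ\in\mathcal Q_\Lambda$ which satisfy the quotes. In particular, $\overline d_\Lambda\leq\overline p$.
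\end{lem}

\begin{proof}
Fix $\lambda$. By backward induction, the smallest admissible $\phi_k$ is the concave envelope on $\Lambda$, in the first entry, of the right side of its constraint. The envelope at a mesh point is the largest expectation over laws on $\Lambda$ with that point as mean. This is the dynamic programming recursion, so the infimum over $\phi$ equals
\[
\max_{\QQ\in\mathcal Q_\Lambda}\E^\QQ\Big[F+\sum_k\lambda_k\cdot g_k\Big].
\]
The set $\mathcal Q_\Lambda$ is a polytope, and by Lemma~\ref{lem:first} one of its elements satisfies the quotes. The claim follows from finite-dimensional linear programming duality.
\end{proof}

\subsection{Moving One Atom onto the Mesh}\label{sec:atom}

Fix $1\leq j\leq n$. Throughout this subsection, $X_j,\dots,X_n$ is a finitely supported $C$-valued martingale whose initial value is a constant in the interior of a cell $I$. Let $[a,b]$ be the gap containing $I$, and write
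\[
\ell=b-a,\qquad X_j=a+\ell z,\qquad I=a+\ell[u,v],\qquad 0\leq u<z<v\leq1.
\]

\paragraph{Stopping at the strikes.}
We first construct a $[0,1]$-valued martingale $Z$ which follows $X$ until it reaches an end of the gap. Set $Z_j=z$, and generate each later step of $X$ in two halves.

Suppose $Z_{k-1}\in(0,1)$, in which case $X_{k-1}=a+\ell Z_{k-1}$ by induction. The conditional law of $X_k$ is a finite mixture of laws with mean $X_{k-1}$, each carried either by $X_{k-1}$ alone or by two points $y^-<X_{k-1}<y^+$. In the former case put $y^-=y^+=X_{k-1}$.
\begin{itemize}
\item In the first half, draw the pair $(y^-,y^+)$ from the mixture. Then draw $a+\ell Z_k\in\{y^-\vee a,\ y^+\wedge b\}$ with mean $X_{k-1}$.
\item In the second half, draw $X_k\in\{y^-,y^+\}$ with mean $a+\ell Z_k$. If $Z_k\in(0,1)$, this forces $X_k=a+\ell Z_k$.
\end{itemize}
If instead $Z_{k-1}\in\{0,1\}$, put $Z_k=Z_{k-1}$ and draw $X_k$ from its conditional law in the second half. Finally, draw $\theta=Z_{n+1}\in\{0,1\}$ with mean $Z_n$.

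The probability space is finite and the law of $X$ is unchanged. Let $\mathcal G_k$ denote the information after step $k$, and put $R_k=X_k-a-\ell Z_k$. The increment $R_k-R_{k-1}$ has mean zero given the first half of step $k$. It vanishes unless $Z_k\in\{0,1\}$, and in that case the whole path of $Z$ is known after the first half. Consequently, \emph{$R$ remains a martingale under any change of measure whose density is a function of the path of $Z$.}

\paragraph{Reweighting.}
Let $A\supset\{\theta=1\}$ be an event determined by the path of $Z$. Put $\pi_k=\PP(A\mid\mathcal G_k)$ and $q=\pi_j$, so that $Z_k\leq\pi_k$. Call $A$ \emph{admissible} if $q<1$ and $qv\leq z$.

Let $\xi\in\{u,v\}$ be an independent random variable with mean $z$, and write $\Eb$ for the average over $\xi$ alone. Put $\epsilon=\xi/z-1$, so that $\Eb[\epsilon]=0$. For admissible $A$ define
\[
W=1+\epsilon\,\frac{1_A-q}{1-q},\qquad W_k=1+\epsilon\,\frac{\pi_k-q}{1-q}.
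\]
The variable $W$ equals $\xi/z$ on $A$ and $(1-q\xi/z)/(1-q)$ off $A$. For each $\xi$ it is therefore a probability density, with density process $W_k$. At least one of its two values is at least $1$, so $W_k>0$ on $\{0<\pi_k<1\}$.

Under $\PP^\xi=W\cdot\PP$, the process
\[
Y_k:=R_k+a+\ell\,\E^\xi[\theta\mid\mathcal G_k],\qquad j\leq k\leq n,
\]
is a martingale. Since $W\theta=(1+\epsilon)\theta$, we have $\E^\xi[\theta\mid\mathcal G_k]=(1+\epsilon)Z_k/W_k$. Thus
\begin{equation}\label{eq:D}
Y_k=X_k+\ell D_k,\qquad D_k=\frac{\epsilon\,Z_k(1-\pi_k)}{(1-q)W_k},
\end{equation}
where $D_k$ is read as $0$ when $\pi_k\in\{0,1\}$. In particular, $Y_j=a+\ell\xi$ is an endpoint of $I$. If $Z_k\in(0,1)$, then both $X_k$ and $Y_k$ lie in $[a,b]$. Otherwise $Y_k=X_k$. Hence, under the mixture of the measures $\PP^\xi$, the process $Y$ is a finitely supported $C$-valued martingale with $Y_j\in\Lambda$ and with mean $X_j$.

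The cost of this operation is measured by
\begin{equation}\label{eq:J}
J_k:=\E\,\Eb\left[\frac{\epsilon^2Z_k\,\pi_k(1-\pi_k)^2}{(1-q)^2\,W_k}\,1_{\{0<\pi_k<1\}}\right].
\end{equation}

\begin{lem}\label{lem:split}
The martingales $X$ and $Y$ have the same call prices. For every $(L,M)$-regular function $F$ of $(y_j,\dots,y_n)$,
\[
\Eb\,\E^\xi[F(Y)]\geq\E[F(X)]-\left(2L\ell+\tfrac12M\ell^2\right)\sum_{k=j}^nJ_k.
\]
\end{lem}

\begin{proof}
Both $W$ and $W_kD_k$ are affine in $\epsilon$. Pointwise on the probability space, therefore,
\begin{equation}\label{eq:cancel}
\Eb[W]=1,\qquad\Eb[W_kD_k]=0.
\end{equation}
A call $g$ with strike in $S$ is affine on $[a,b]$, with some slope $\alpha$. So $g(Y_k)=g(X_k)+\alpha\ell D_k$, and \eqref{eq:cancel} gives $\E\,\Eb[Wg(Y_k)]=\E[g(X_k)]$.

For each $y$ there is a vector $\zeta(y)$ with $|\zeta_k(y)|\leq L$ such that
\[
F(y')\geq F(y)+\zeta(y)\cdot(y'-y)-\tfrac M2|y'-y|^2\quad\text{for all }y'.
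\]
This follows from semiconvexity at interior points, and by taking limits at boundary points. As $\zeta(X)$ does not depend on $\xi$ and $\Eb[W]=1$, we obtain
\[
\E\,\Eb[WF(Y)]-\E[F(X)]\geq-\sum_{k=j}^n\left(L\ell\,\E\left|\Eb[WD_k]\right|+\tfrac12M\ell^2\,\E\,\Eb[W_kD_k^2]\right).
\]
By \eqref{eq:D} and $Z_k\leq\pi_k$, we have $\E\,\Eb[W_kD_k^2]\leq J_k$. For the other term, \eqref{eq:cancel} gives, on $\{0<\pi_k<1\}$,
\[
\Eb[WD_k]=\Eb[(W-W_k)D_k]=(1_A-\pi_k)\,\frac{Z_k(1-\pi_k)}{(1-q)^2}\ \Eb\left[\frac{\epsilon^2}{W_k}\right].
\]
Since $\E[\,|1_A-\pi_k|\mid\mathcal G_k]=2\pi_k(1-\pi_k)$, it follows that $\E|\Eb[WD_k]|=2J_k$.
\end{proof}

It remains to choose $A$. The simplest choice leads to the Chebyshev nodes, and a finer choice gives the exponent in Theorem~\ref{thm:any}.

\begin{lem}\label{lem:choice}
\textup{(a)} The event $A=\{\theta=1\}$ is admissible. If $u=\sin^2\alpha$ and $v=\sin^2\beta$ with $0\leq\alpha<\beta\leq\pi/2$, it gives
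\[
J_k\leq\eta:=\frac{(z-u)(v-z)}{z(1-z)}\leq\sin^2(\beta-\alpha).
\]
\textup{(b)} After reflecting the price range if necessary, there is an admissible event for which $\ell J_k\leq4\,\omega_n(\Lambda)$ for all $k$.
\end{lem}

\begin{proof}
(a) Here $q=z$, $\pi_k=Z_k$, and
\[
W_k=Z_k\,\frac\xi z+(1-Z_k)\,\frac{1-\xi}{1-z}\geq Z_k(1-Z_k),
\]
because one of the two ratios is at least $1$. Therefore
\[
J_k\leq\frac{\Eb[(\xi-z)^2]}{z^2(1-z)^2}\,\E[Z_k(1-Z_k)]\leq\eta.
\]
By the Cauchy--Schwarz inequality,
\[
\eta=1-\frac{uv}z-\frac{(1-u)(1-v)}{1-z}\leq1-\left(\sqrt{uv}+\sqrt{(1-u)(1-v)}\right)^2=\sin^2(\beta-\alpha).
\]

(b) Reflection preserves regularity and, by put-call parity, equality of call prices. So we may assume $\rho:=(u+v)/2\leq\frac12$. Put $h=v-u$ and $t=v^{1/n}\leq2\rho^{1/n}$. It suffices to show that $J_k\leq4h^2\rho^{1/n-1}$. Note that
\begin{equation}\label{eq:sqrt}
\frac{(z-u)(v-z)}z\leq\left(\sqrt v-\sqrt u\right)^2\leq\frac{h^2}{2\rho}.
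\end{equation}
In the same way, $(z-u)(v-z)/(1-z)\leq h^2/(2(1-\rho))$. Adding the two bounds gives $\eta\leq h^2/\rho$. If $t>\frac12$, then $\rho^{1/n}>\frac14$, and the event in (a) suffices.

Suppose $t\leq\frac12$. Introduce the increasing levels $\gamma_k=t^{n+1-k}$, so that $\gamma_1=v$ and $\gamma_{n+1}=1$. Take
\[
A=\{Z_k\geq\gamma_k\text{ for some }j<k\leq n+1\}.
\]
This event contains $\{\theta=1\}$. Let $j\leq k\leq n$. Either a level has been reached by date $k$, and then $\pi_k=1$, or $Z_k<\gamma_k$ and Doob's maximal inequality gives $\pi_k\leq Z_k/\gamma_{k+1}\leq t$. In both cases $\pi_k(1-\pi_k)\leq t$.

At $k=j$ the second alternative holds, so $q\leq qv/z\leq v/\gamma_{j+1}\leq t\leq\frac12$. Thus $A$ is admissible, and
\[
W_k\geq(1-\pi_k)\,\frac{1-q\xi/z}{1-q}\geq\frac{1-\pi_k}{2(1-q)}.
\]
Substituting in \eqref{eq:J} and using \eqref{eq:sqrt},
\[
J_k\leq4\,\Eb[\epsilon^2]\ \E[Z_k\pi_k(1-\pi_k)]\leq4t\,\frac{(z-u)(v-z)}z\leq4h^2\rho^{1/n-1}.\qedhere
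\]
\end{proof}

The choice $A=\{\theta=1\}$ also handles concave kinks along the diagonals.

\begin{lem}\label{lem:kink}
Take $A=\{\theta=1\}$ and fix $X_{j-1}=Y_{j-1}\in\Lambda$. Let $F=F_0-\sum_{k=j}^n\kappa_k|y_k-y_{k-1}|$, where $F_0$ is $(L,M)$-regular and $0\leq\kappa_k\leq\kappa$. Then
\[
\Eb\,\E^\xi[F(Y)]\geq\E[F(X)]-(n-j+1)\left(2(L+3\kappa)\ell+\tfrac12M\ell^2\right)\eta.
\]
\end{lem}

\begin{proof}
Define $e_k\geq0$ by
\[
|Y_k-Y_{k-1}|=\operatorname{sgn}(X_k-X_{k-1})\,(Y_k-Y_{k-1})+e_k.
\]
The signs do not depend on $\xi$. In the proof of Lemma~\ref{lem:split}, the terms containing them add at most $2\kappa$ to each $|\zeta_k|$. It is therefore enough to prove that $\E\,\Eb[We_k]\leq2\ell\eta$.

We have $e_j=0$, because $X_{j-1}$ is not in the interior of $I$. Let $k>j$. If $Z_{k-1}\in\{0,1\}$, then $Y$ agrees with $X$ at dates $k-1$ and $k$, so $e_k=0$. If $Z_{k-1}$ and $Z_k$ both lie in $(0,1)$, then $Y$ is the same nondecreasing function of $X$ at both dates, and again $e_k=0$.

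In the remaining case $Z_{k-1}\in(0,1)$ and $Z_k\in\{0,1\}$, so $Y_k=X_k\neq X_{k-1}$. Write $Z=Z_{k-1}$ and $D=D_{k-1}$. Then $e_k\leq2\ell|D|$, and $e_k=0$ unless $X_k$ lies strictly between $X_{k-1}$ and $Y_{k-1}$. By symmetry, suppose $\xi>z$, so that $D>0$. If $e_k\neq0$, then $y^+<Y_{k-1}\leq b$. This forces $Z_k=0$, and hence $W=(1-\xi)/(1-z)$. Given such a pair $(y^-,y^+)$, the probability that $Z_k=0$ is at most
\[
\frac{y^+-X_{k-1}}{y^+-a}\leq\frac D{Z+D}=\frac{(\xi-z)(1-Z)}{\xi(1-z)}\leq\frac{(\xi-z)(1-Z)}{z(1-z)}.
\]
Moreover, \eqref{eq:D} and $W_{k-1}\geq(1-Z)(1-\xi)/(1-z)$ give
\[
\frac{1-\xi}{1-z}\,D\leq\frac{(\xi-z)Z}{z(1-z)}.
\]
Multiplying these estimates,
\[
\E[We_k\mid\mathcal G_{k-1}]\leq2\ell\,\frac{(\xi-z)^2Z(1-Z)}{z^2(1-z)^2}.
\]
The expectation of the right side, averaged over $\xi$, is at most $2\ell\eta$.
\end{proof}

\subsection{Unavoidable Losses in a Single Gap}

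For a gap $[a,b]$ and $x\in[a,b]$, let $V(x)$ be the supremum of $\E[F(Y_1,\dots,Y_n)]$ over $[a,b]$-valued martingales with $\E[Y_1]=x$. Let $V_\Lambda(x)$ be the same supremum over martingales with values in $\Lambda\cap[a,b]$.

\begin{lem}\label{lem:local}
Under \textup{(H)}, there are feasible quotes for which $\overline p-\overline d_\Lambda\geq w_0\,(V(x)-V_\Lambda(x))$.
\end{lem}

\begin{proof}
Since $x_0\in S$, we may assume by symmetry that $b\leq x_0$. Put $w=(1-x_0)/(1-x)\in[w_0,1]$. At every date, set both the bid and the ask at strike $K$ equal to $w(x-K)^++(1-w)(1-K)$. A martingale satisfies these quotes exactly when
\[
\E[\varphi(X_k)]=w\varphi(x)+(1-w)\varphi(1)
\]
for all $k$ and all continuous $\varphi$ which are affine on each gap.

Take $\varphi=0$ at $a$, $b$ and $1$, and $\varphi=1$ at the other strikes. By (H) there is a strike in $(b,1)$, so $\varphi$ vanishes only on $[a,b]\cup\{1\}$. Hence $X_k$ lies in this set. Next take $\varphi=1$ at $1$ and $\varphi=0$ at the other strikes, which gives $\PP(X_k=1)=1-w$.

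The state $1$ is absorbing. So with probability $1-w$ the path $(X_1,\dots,X_n)$ is constantly $1$, and otherwise it is an $[a,b]$-valued martingale with mean $x$. Conversely, every such mixture satisfies the quotes. By Lemma~\ref{lem:LP}, $\overline p-\overline d_\Lambda=w(V(x)-V_\Lambda(x))$.
\end{proof}

In the next two lemmas the gap is rescaled to $[0,1]$. We will use the inequality
\begin{equation}\label{eq:jump}
\E[(Y_i-Y_k)^+]\leq\E[Y_i(1-Y_k)]=\E[Y_k(1-Y_k)],\qquad i>k.
\end{equation}
It holds for all $[0,1]$-valued martingales, with equality when $Y_i\in\{0,1\}$.

\begin{lem}\label{lem:cell}
Let $x\leq\frac12$ be the midpoint of a cell of length $h$. Let $r\geq1$ satisfy $t:=x^{1/r}\leq1/(r+1)$. For each of the pay-offs
\[
G_r(y)=\sum_{k=2}^r(y_k-y_{k-1})^+-y_r^2\qquad\text{and}\qquad\sum_{k=2}^{r+1}(y_k-y_{k-1})^+,
\]
we have $V(x)-V_\Lambda(x)\geq th^2/(16x)$.
\end{lem}

\begin{proof}
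By \eqref{eq:jump}, the values for the second pay-off exceed those for the first by exactly $x$. So we consider $G_r$.

Let $Y$ be a $[0,1]$-valued martingale with mean $x$. On $\{Y_k>0\}$ we have $(Y_k-Y_{k-1})^+=Y_k\,(1-1\wedge(Y_{k-1}/Y_k))$. Under the expectation, the leading factor $Y_k$ may be replaced by $Y_r$. Since $0$ is absorbing,
\[
\E[G_r(Y)]=(r-1)x-\E\left[Y_r\,\Sigma\,1_{\{Y_r>0\}}\right],\qquad\Sigma:=Y_r+\sum_{k=2}^r\left(1\wedge\frac{Y_{k-1}}{Y_k}\right).
\]
Consider the martingale with $Y_1=x$ and $Y_k\in\{0,t^{r+1-k}\}$. It has $\Sigma=rt$ on $\{Y_r>0\}$, so $V(x)\geq(r-1)x-rxt$.

For a general $Y$, either some ratio exceeds $1$ and $\Sigma\geq1$, or the arithmetic-geometric mean inequality gives $\Sigma\geq rY_1^{1/r}$. Thus
\[
\E[G_r(Y)]\leq(r-1)x-\E[\chi(Y_1)],\qquad\chi(y):=\min\{y,\ ry^{1+1/r}\}.
\]
Let $T(y)=(r+1)ty-xt$, which is the tangent to $ry^{1+1/r}$ at $x$. We claim that $\chi-T\geq th^2/(16x)$ at every mesh point $y$.

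First, $(r+1)t\leq1$ and $h\leq2x$ give $y-T(y)\geq xt\geq th^2/(4x)$. Second, $ry^{1+1/r}$ is convex, and its second derivative on $(0,2x]$ is at least $t/(2x)$. It therefore exceeds $T$ by at least $th^2/(16x)$ at $x\pm h/2$, and by convexity wherever $|y-x|\geq h/2$. This proves the claim. Since $\E[T(Y_1)]=rxt$, the lemma follows.
\end{proof}

The last lemma makes the losses accumulate over many dates. Its pay-off rewards steps of a size which the mesh can supply only on a small set.

\begin{lem}\label{lem:many}
Suppose that $[0,1]$ is cut into at most $N$ cells and that $n\geq2$. There are a point $x$ and a convex pay-off on $\mathbb R^n$, $2$-Lipschitz in each variable, such that
\[
V(x)-V_\Lambda(x)\geq\frac1{48\cdot144^2}\,\min\left\{\frac nN,\frac{n^2}{N^2}\right\}.
\]
\end{lem}

\begin{proof}
Put $s=1/(144N)$ and $r=\min\{\lfloor n/2\rfloor,N\}$. We proceed in four steps.

\begin{enumerate}
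\item \emph{The starting point.} Let $U$ be the set of points of $[0,1]$ at distance less than $2s$ from the mesh. Its measure is at most $4sN=1/36$. Define a convex $C^1$ function $\Psi$ on $\mathbb R$ by $\Psi''=2\cdot1_U$ and $\Psi(\frac12)=\Psi'(\frac12)=0$. Then $|\Psi'|\leq1/18$.

Let $x$ maximize $\Psi(y)-\frac19(y-\frac12)^2$ over $\mathbb R$. The first-order condition gives $|x-\frac12|\leq\frac14$, and maximality gives
\begin{equation}\label{eq:psi}
\Psi(y)-\Psi(x)-\Psi'(x)(y-x)\leq\tfrac19(y-x)^2\quad\text{for all }y.
\end{equation}

\item \emph{A pay-off on $2r$ dates.} In this step and the next, $y_0$ and $Y_0$ denote the constant $x$. Put $m_k=r+1-k$ and
\[
G(y)=\sum_{k=1}^r\Big[(y_{r+k}-y_k)^++2s\,m_k|y_k-y_{k-1}|\Big].
\]
This function is convex, and its Lipschitz constant in each variable is at most $1+4sr\leq2$. Let $Y$ be a $[0,1]$-valued martingale with mean $x$ and increments $\Delta_k$. Since $\sum_{k\leq r}\E[(Y_k-x)^2]=\sum_{k\leq r}m_k\E[\Delta_k^2]$, inequality \eqref{eq:jump} gives
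\begin{equation}\label{eq:deficit}
\E[G(Y)]\leq G^*-\sum_{k=1}^rm_k\,\E\left[(|\Delta_k|-s)^2\right],\qquad G^*:=rx(1-x)+s^2\sum_{k=1}^rm_k.
\end{equation}
The value $G^*$ is attained by making $r$ symmetric steps of size $s$ and then jumping to $\{0,1\}$. This walk stays in $[0,1]$ because $rs\leq1/144$.

\item \emph{The loss on the mesh.} Now let $Y_1,\dots,Y_{2r}$ take values in the mesh. If $|\Delta_i|<2s$, then the segment from $Y_{i-1}$ to $Y_i$ lies in $U$. So the quantity $\Psi(Y_i)-\Psi(Y_{i-1})-\Psi'(Y_{i-1})\Delta_i$, which is always nonnegative, equals $\Delta_i^2$ in that case. By the martingale property and \eqref{eq:psi},
\[
\sum_{i\leq k}\E\left[\Delta_i^2\,1_{\{|\Delta_i|<2s\}}\right]\leq\E[\Psi(Y_k)]-\Psi(x)\leq\frac19\sum_{i\leq k}\E[\Delta_i^2].
\]
Summing over $k\leq r$ shows that
\[
\sum_{k=1}^rm_k\,\E\left[\Delta_k^2-9\Delta_k^2\,1_{\{|\Delta_k|<2s\}}\right]\geq0.
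\]
For every real $\Delta$ we have
\[
(|\Delta|-s)^2\geq\tfrac12s^2+\tfrac18\left(\Delta^2-9\Delta^2\,1_{\{|\Delta|<2s\}}\right).
\]
Indeed, for $|\Delta|<2s$ this says that $2(|\Delta|-s/2)^2\geq0$, and otherwise it follows from $(|\Delta|-s)^2\geq\Delta^2/4$. Hence \eqref{eq:deficit} gives
\[
\E[G(Y)]\leq G^*-\tfrac12s^2\sum_{k=1}^rm_k\leq G^*-\tfrac14s^2r^2.
\]

\item \emph{Using all the dates.} Let $\nu=\lfloor n/(2r)\rfloor\geq n/(4r)$, and take the pay-off
\[
\sum_{i=1}^\nu G\left(y_i,\,y_{\nu+i},\,\dots,\,y_{(2r-1)\nu+i}\right).
\]
Each variable occurs in at most one summand. Repeating each value of the extremal martingale from Step 2 exactly $\nu$ times earns $\nu G^*$. For a martingale on the mesh, Step 3 applies to each summand. Thus $V(x)-V_\Lambda(x)\geq ns^2r/16$. It remains to note that $r\geq\min\{n,N\}/3$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorems~\ref{thm:any} and \ref{thm:cheb}}

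\begin{proof}[Proof of the upper bounds]
Let $\QQ\in\mathcal Q$. By Lemma~\ref{lem:first}, applied to a very fine auxiliary mesh, we may replace $\QQ$ by a finitely supported law with the same call prices. This changes $\E[F]$ by an arbitrarily small amount.

We move the dates $j=1,\dots,n$ onto $\Lambda$ in turn. Suppose that $X_0,\dots,X_{j-1}$ already take values in $\Lambda$. For each history $(X_0,\dots,X_j)$ with $X_j\notin\Lambda$, replace the conditional law of $(X_j,\dots,X_n)$ by the law of $Y$ from Section~\ref{sec:atom}. Since $Y_j$ has mean $X_j$, the result is again a finitely supported martingale. It takes values in $\Lambda$ up to date $j$, and its call prices are unchanged.

By Lemmas~\ref{lem:split} and \ref{lem:choice}(b), and since $\ell\leq1$, stage $j$ lowers $\E[F]$ by at most
\[
(n-j+1)\left(2L+\tfrac12M\right)\cdot4\,\omega_n(\Lambda).
\]
Summing over $j$ and using Lemma~\ref{lem:LP} proves the upper bounds in Theorem~\ref{thm:any}.

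On $\Lambda_N$ we use Lemmas~\ref{lem:choice}(a) and \ref{lem:kink} instead. Every cell has $\beta-\alpha=\pi/(2N)$, so stage $j$ loses at most
\[
(n-j+1)\left(2L+6\kappa+\tfrac12M\right)\overline\ell\,\sin^2\frac\pi{2N}.
\]
Summing gives the first assertion of Theorem~\ref{thm:cheb}(a). With $L=M=1$ and $\kappa=0$, it yields $\mathcal E_n(\Lambda_N)\leq7\,\overline\ell\,n^2/N^2$. Finally, the cells of $\Lambda_N$ have length at most $\pi\overline\ell/(2N)$, so Lemma~\ref{lem:first} gives $\mathcal E_n(\Lambda_N)\leq\overline\ell\,n/N$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
For Theorem~\ref{thm:any}, let $I$ be a cell attaining $\omega_n(\Lambda)$, in a gap $[a,b]$ of length $\ell$. By symmetry, assume that its midpoint is at least as close to $a$ as to $b$. Put $x=\rho_I/\ell\leq\frac12$ and $h=|I|/\ell$, so that $\omega_n(\Lambda)=\ell h^2x^{1/n-1}$.

Let $r$ be the largest integer in $\{1,\dots,n\}$ with $x\leq(r+1)^{-r}$, and put $t=x^{1/r}$. If $r=n$, then $t=x^{1/n}$. If $r<n$, then $x>(r+2)^{-(r+1)}$, so
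\[
t>(r+2)^{-1-1/r}\geq\frac1{3(r+2)}\geq\frac1{6n}.
\]
In both cases $t\geq x^{1/n}/(6n)$. The pay-off
\[
F(y)=\frac13\left[\ell\sum_{k=2}^r(y_k-y_{k-1})^+-(y_r-a)^2\right]
\]
is $(1,1)$-regular on $C^n$, and it equals $\frac13\ell^2G_r$ in the rescaled gap. Lemmas~\ref{lem:local} and \ref{lem:cell} give
\[
\mathcal E_n(\Lambda)\geq w_0\,\frac{\ell^2}3\cdot\frac{th^2}{16x}\geq\frac{w_0\,\ell}{288\,n}\,\omega_n(\Lambda).
\]

For Theorem~\ref{thm:cheb}(b), rescale a longest gap $[a,b]$ and let $\widetilde G$ be the pay-off from Lemma~\ref{lem:many}. Then $F(y)=\frac12\overline\ell\,\widetilde G((y-a)/\overline\ell)$ is $(1,0)$-regular, where $a$ is subtracted from each coordinate. Lemma~\ref{lem:local} gives the claim with $c=1/(96\cdot144^2)$.

For Proposition~\ref{prop:cliquet}, apply Lemma~\ref{lem:cell} to the first cell of a longest gap, with $x=1/(2N)$, $h=1/N$ and $r=n-1$. The assumption $2N\geq n^{n-1}$ is exactly the condition $t\leq1/(r+1)$. Multiplying by $\overline\ell$ to undo the scaling, and using Lemma~\ref{lem:local}, gives the stated bound.
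\end{proof}

\section{Discussion and Conclusion}

We have found the worst-case error of the program \eqref{eq:LP} on every mesh, and a mesh on which this error has the smallest possible order. The same estimates certify the hedge which the program returns. Let $\delta$ be the error bound from Theorem~\ref{thm:any} or Theorem~\ref{thm:cheb}(a), and let $\lambda$ be optimal in \eqref{eq:LP}. Our construction preserves call prices for every $\QQ\in\mathcal Q$, whether or not it satisfies the quotes. Therefore
\[
\sup_{\QQ\in\mathcal Q}\E^\QQ\Big[F+\sum_k\lambda_k\cdot g_k\Big]\leq\overline d_\Lambda+\delta.
\]
The left side is the cost of super-hedging on the whole price range with the static position determined by $\lambda$; see \cite{Miller,BN}. So the static position computed on the mesh remains valid off the mesh, at an extra cost of at most $\delta$.

Our arguments borrow from several areas. Iterated concave envelopes were used for model-free bounds by Kahal\'e \cite{Kahale} and for martingale inequalities by Beiglb\"ock and Nutz \cite{BN}. Mean-preserving rounding to the ends of a cell is the splitting operator of dual quantization; see \cite{JP}. Hobson and Neuberger \cite{HN} reduce bounds for American claims to a linear program on the lattice of strikes. With $A=\{\theta=1\}$, our change of measure treats the price as a posterior probability and alters the prior while keeping the signals fixed. This device is familiar from games with incomplete information and from persuasion \cite{AM,AC}. We combine it with stopping at the strikes, and with the freedom to enlarge $A$. The cliquet within one gap is the maximal variation problem of Mertens and Zamir \cite{MZ}. The weight $z(1-z)$ in Lemma~\ref{lem:choice}, and its link with Chebyshev nodes, are classical in approximation theory \cite{DT}.

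The results have three limitations. First, the lower bounds are worst-case statements in which the quotes and pay-off may depend on the mesh, so a fixed problem may converge faster. Second, concave kinks at arbitrary locations must be excluded. If $x$ is the midpoint of a cell $I$, then Lemma~\ref{lem:local} shows that $F=-|y_1-x|$ can have error at least $w_0|I|/2$, which is first order on every mesh. Third, we have taken the price range to be bounded. The error made by truncating an unbounded range, and the best placement of points beyond the last quoted strike in that case, remain to be determined.

\end{document}
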